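# Prescribed Performance Tracking for Underactuated Quadrotors Without Closed-Loop Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prescribed performance control (PPC) of a quadrotor with unknown mass, inertia and disturbances. Collective thrust and torque are independent inputs with no preset upper limit. We design a model-free protocol that keeps the three position errors and the three attitude errors inside designer-specified funnels, for all positive gains and with no hypothesis on the closed-loop trajectory. With reversible thrust, all six funnels may be arbitrarily narrow. With positive thrust, the problem is solvable for all admissible plants if and only if the steady-state roll bound exceeds $\pi/2$. The disturbance force may grow like any power less than one of the angular speed, and linear growth cannot be allowed. We then treat upright flight with positive thrust, for forces bounded independently of the angular speed and a known margin from free fall. Here we give an explicit necessary and sufficient condition, and a static protocol that succeeds whenever it holds.

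## I. INTRODUCTION

An unmanned aerial vehicle (UAV) that lands on a moving platform or flies near obstacles must respect error bounds throughout the maneuver, often with an unknown payload and in unknown wind. This is difficult for a quadrotor, which can push along only one body axis and usually in only one sense. A useful guarantee must also rest on conditions that can be checked before the flight.

Quadrotor tracking has a large literature. Geometric designs give ultimate boundedness under disturbances [4], hybrid designs give global position and heading tracking with saturated inputs [5], and adaptive barrier designs address uncertain dynamics [6]. Most such work assumes that the commanded thrust never vanishes, or restricts the reference so that it cannot; see the comparison in [7]. Willebeek-LeMair and Woolsey [7] recently removed this restriction and obtained practical position tracking through free fall with positive thrust. Their design takes the angular acceleration as an input and requires a known input-to-state stabilizing outer loop. Its guarantee is an ultimate bound. Full-pose tracking is treated in [8] for vehicles with laterally bounded force, where the orientation is given up when the reference is infeasible.

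PPC [2] and funnel control [3] prescribe the transient as well and need no model parameters, but their standard forms need one input for each output. Lapandić, Verginis, Dimarogonas and Wahlberg [1] adapted PPC to the quadrotor, and theirs is the closest work to ours. Their Theorem 1 keeps position and yaw inside funnels under four hypotheses:

- roll and pitch stay below some $\bar\pi<\pi/2$;
- the thrust never vanishes;
- the tilt reference generated by the controller stays within a given bound;
- two gains satisfy an inequality involving $\bar\pi$.

However, the first three concern the closed-loop trajectory, which depends on the unknown plant, and the fourth depends on the first.

In this paper we remove all four hypotheses by redesigning the controller, and we determine when the problem can be solved at all. Theorem 1 gives prescribed performance for all six pose coordinates with four inputs, and identifies the exact roll threshold for positive thrust. Theorem 2 characterizes the regime intended in [1], namely upright flight with positive thrust, when a margin from free fall is known. There the tilt bound and the positivity of the thrust are conclusions. Unlike [1], we restrict the growth of the disturbance force in the angular velocity. Theorem 1(d) shows that some such restriction is unavoidable.

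Several ingredients come from earlier work. The cascade of barrier feedbacks follows [1], [2]. Small oscillations were used to track infeasible trajectories of driftless systems in the transverse function approach of Morin and Samson [9]. Hover [10] controls marine vehicles by moving a thruster along a fixed azimuth pattern. Our dissipation estimate over one period is related to classical persistence-of-excitation arguments [11]. For fully actuated systems with input limits, Berger [12] widens the funnel during saturation, and Dong, Guo and Berger [13] obtain an exact scalar threshold from a braking calculation. The main new device here is a single barrier gain that drives both the thrust and the frequency of an attitude oscillation, so that neither has to be tuned to the plant.

Section II recalls the PPC tools and Section III states the problems. Section IV contains the protocols and their analysis. Section V gives examples, and Section VI concludes.

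## II. PRELIMINARIES

A *performance function* is a function of the form

$$\rho(t)=(\rho_0-\rho_\infty)\exp(-lt)+\rho_\infty,\qquad \rho_0\ge\rho_\infty>0,\quad l>0. \tag{1}$$

It is convex and nonincreasing. An error $e$ lies in its funnel when the normalized error $\xi=e/\rho$ has Euclidean norm $|\xi|<1$. On the open unit ball of $\mathbb R^n$, $n\geq 1$, we use the transformation

$$\mathrm T(\xi)=\frac{\xi}{1-|\xi|^2}. \tag{2}$$

A bound on $\mathrm T(\xi)$ confines $\xi$ to a compact subset of the ball, on which the derivative of $\mathrm T$ is bounded too. The following estimate is standard.

**Lemma 1.** *Let $\xi$ be absolutely continuous on $[0,t_1]$, with $|\xi|<1$ and $\dot\xi=-K(t)\mathrm T(\xi)+w(t)$. Suppose that $|w|\le W$ and $x^TK(t)x\ge k|x|^2$ for all $x$, where $k>0$. Then $|\mathrm T(\xi)|\le\max\{|\mathrm T(\xi(0))|,\,W/k\}$ on $[0,t_1]$.*

*Proof.* We have $\frac12\frac{d}{dt}|\xi|^2\le|\xi|\,(W-k|\mathrm T(\xi)|)$. Thus $|\xi|$ decreases whenever $|\mathrm T(\xi)|>W/k$, and $|\mathrm T(\xi)|$ is an increasing function of $|\xi|$. ∎

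Solutions are understood in the sense of Carathéodory, and relations involving derivatives hold almost everywhere. We use the following facts [14, Sec. I.5]. If a vector field on an open set is locally bounded, measurable in time and continuous in the state, then solutions exist and extend to maximal ones. A maximal solution defined on a bounded interval cannot remain in a compact subset of the domain. Our results hold for every maximal solution, so uniqueness is not needed.

## III. PROBLEM STATEMENT

Let $\mathbf i_1,\mathbf i_2,\mathbf i_3$ be the standard basis of $\mathbb R^3$. We write the model of [1] with a rotation matrix:

$$\begin{aligned}
\dot p&=v, & m\dot v&=F_z\,b+F_d(\chi,t)-mg\,\mathbf i_3,\\
\dot R&=S(\omega)R, & I(R)\dot\omega&=-\omega\times I(R)\omega+\tau+\tau_d(\chi,t).
\end{aligned} \tag{3}$$

The measured state is $\chi=(p,v,R,\omega)$, where $R\in SO(3)$ and the angular velocity $\omega$ is expressed in the inertial frame. Further, $S(\omega)x=\omega\times x$, and $b=R\,\mathbf i_3$ is the thrust axis. The inputs are the thrust $F_z\in\mathbb R$ and the torque $\tau\in\mathbb R^3$.

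A *plant* consists of a mass $m>0$, a continuous symmetric positive definite inertia $I(\cdot)$, and disturbances $F_d,\tau_d$ that are continuous in $\chi$ and measurable in $t$. All of these are unknown.

The position reference $p_r$ has a bounded, Lipschitz derivative. The attitude reference satisfies $\dot R_r=S(\omega_0)R_r$ with $\omega_0$ continuous and bounded. No compatibility between $p_r$ and $R_r$ is required. We define $e_p=p-p_r$, and we define $e_\eta=(e_\phi,e_\theta,e_\psi)\in(-\pi,\pi)\times(-\frac\pi2,\frac\pi2)\times(-\pi,\pi)$ by

$$R_r^TR=R_z(e_\psi)R_y(e_\theta)R_x(e_\phi), \tag{4}$$

where $R_x,R_y,R_z$ are the rotations about the coordinate axes. Differentiating gives

$$\dot e_\eta=R_T(e_\eta)R_r^T(\omega-\omega_0),\qquad
R_T(\phi,\theta,\psi)=\begin{bmatrix}\cos\psi/\cos\theta&\sin\psi/\cos\theta&0\\-\sin\psi&\cos\psi&0\\ \cos\psi\tan\theta&\sin\psi\tan\theta&1\end{bmatrix}. \tag{5}$$

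The setting of [1] is $R_r=R_z(\psi_r)$. In that case $e_\phi=\phi$ and $e_\theta=\theta$ are the roll and pitch of the vehicle, and $e_\psi=\psi-\psi_r$ modulo $2\pi$.

**Assumption 1.** There are an unknown nondecreasing function $D:[0,\infty)\to[0,\infty)$ and an unknown $\gamma\in[0,1)$ such that, for all $(\chi,t)$,

$$|F_d|\le D(|e_p|+|v|)\,(1+|\omega|)^\gamma,\qquad |\tau_d|\le D(|e_p|+|v|+|\omega|). \tag{6}$$

We call such plants *admissible*. Disturbances that also depend on $\dot\chi$, as in [1], are covered when (3) can be solved for $\dot\chi$ and the resulting plant is admissible.

We are given six performance functions with $\rho_{\phi,0},\rho_{\psi,0}\le\pi$ and $\rho_{\theta,0}<\pi/2$, so that the attitude funnels lie in the chart (4). The specifications are

$$|e_{p_i}(t)|<\rho_{p_i}(t),\ \ i\in\{x,y,z\},\qquad |e_\psi(t)|<\rho_\psi(t), \tag{7a}$$

$$|e_\phi(t)|<\rho_\phi(t),\qquad |e_\theta(t)|<\rho_\theta(t). \tag{7b}$$

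We consider two objectives. Both require that the solution exist for all $t\ge0$ and that $v,\omega,F_z,\tau$ be bounded.

*Full-pose tracking* requires (7a) and (7b) for all $t\ge0$. The initial state is any state that satisfies them at $t=0$.

*Upright tracking* concerns $R_r=R_z(\psi_r)$. It requires (7a), $F_z\ge0$, and $|\phi|,|\theta|\le\bar\pi$ for all $t\geq0$, where $\bar\pi<\pi/2$ may depend on the solution. The initial state satisfies (7a) and $|\phi(0)|,|\theta(0)|<\pi/2$.

An upright vehicle cannot push itself downward. For the second objective we therefore fix $a\in\mathbb R$ and consider the class $\mathcal P_a$ of plants that satisfy Assumption 1 with $\gamma=0$ and

$$g+\ddot p_{z,r}(t)-F_{d,z}(\chi,t)/m\ \ge\ a \tag{8}$$

for all $\chi$ and almost all $t$. Thus $a$ is a margin from free fall. It places no limit on the size of horizontal forces, downward forces or torques.

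## IV. MAIN RESULTS

### A. Preliminaries

*1) An attitude loop.* We distinguish two thrust modes. In both, we fix $B\in(0,\rho_{\theta,\infty})$.

- In the *reversible mode*, let $\Pi(x)=x$ and $F_0=0$, and fix $A\in(0,\rho_{\phi,\infty})$ with $A\ne\pi/2$.
- In the *positive mode*, let $\Pi(x)=\max\{x,0\}$, and fix any $F_0\ge0$ and $A\in(\pi/2,\rho_{\phi,\infty})$. This requires $\rho_{\phi,\infty}>\pi/2$.

Let $c_0=\min\{\sin A,|\cos A|,\sin B,\cos B\}>0$, and define

$$c(\sigma)=(c_\phi,c_\theta,c_\psi)(\sigma)=(A\cos\sigma,\ B\sin\sigma,\ 0),\qquad \mu=c_0^2/3. \tag{9}$$

Let $n(\phi,\theta,\psi)=R_z(\psi)R_y(\theta)R_x(\phi)\mathbf i_3$, so that $b=R_r\,n(e_\eta)$. Each partial derivative of $n$ has norm at most one. The next lemma shows that, somewhere along the loop $c$, the available thrust has a component in any given direction.

**Lemma 2.** *In both modes, $M:=\max_\sigma|\Pi(x^Tn(c(\sigma)))|\ge\mu|x|$ for every $x\in\mathbb R^3$.*

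*Proof.* At the multiples of $\pi/2$, the vector $n(c(\sigma))$ takes the values $(0,\pm\sin A,\cos A)$ and $(\pm\sin B,0,\cos B)$. In the reversible mode this gives $|x_j|\le M/c_0$ for each $j$. In the positive mode it gives

$$M\ge|x_2|\sin A+x_3\cos A,\qquad M\ge|x_1|\sin B+x_3\cos B.$$

Since $\cos A<0<\cos B$, we get $|x_3|\le M/c_0$, and then $|x_1|,|x_2|\le2M/c_0^2$. In both modes $|x|\le3M/c_0^2$. ∎

*2) An altitude guide.* For upright tracking, write $\rho=\rho_{p_z}$, $e_0=e_{p_z}(0)$ and $\dot e_0=\dot e_{p_z}(0)$. For $a>0$ define

$$\nu=\min_{t>0}\frac{\rho(t)-e_0+at^2/2}{t},\qquad P(t)=e_0+\nu t-\frac{at^2}{2}. \tag{10}$$

The quotient tends to $+\infty$ at both ends of $(0,\infty)$, and its numerator is strictly convex. Hence the minimum is attained at a unique time $t_*$. The parabola $P$ is the highest ballistic arc from $e_0$ that does not cross the upper funnel boundary, which it touches at $t_*$. Our feasibility condition is

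$$a>0,\qquad \dot e_0<\nu,\qquad P(t)>-\rho(t)\ \text{ for all } t\in[0,t_*]. \tag{11}$$

**Lemma 3.** *If (11) holds, there are constants $d,a_1>0$ and a function $z$ with bounded, Lipschitz derivative such that*

$$z(0)=e_0,\qquad \dot z(0)>\dot e_0,\qquad |z|\le\rho-d,\qquad \ddot z\ge a_1-a. \tag{12}$$

*Proof.* Let $G=P$ on $[0,t_*]$ and $G=\rho$ afterwards. Since $P\le\rho$ with equality at $t_*$, the function $G$ is $C^1$. It satisfies $G\le\rho$ and $\ddot G\ge-a$, and (11) gives $\inf(G+\rho)>0$. For $\lambda\in(0,1)$ set

$$z=(1-\lambda)G+\lambda\,(\rho-\rho(0)+e_0).$$

Then $z(0)=e_0$, $\rho-z\ge\lambda(\rho(0)-e_0)>0$ and $\ddot z\ge-(1-\lambda)a$. As $\lambda\to0$, we have $z\to G$ uniformly and $\dot z(0)\to\nu$. So for small $\lambda$ we also have $\inf(z+\rho)>0$ and $\dot z(0)>\dot e_0$. Take $a_1=\lambda a$ and $d=\inf(\rho-|z|)$. ∎

*3) Tilt coordinates.* For $|\phi|,|\theta|<\pi/2$ we have $b_z=\cos\phi\cos\theta>0$, and we set

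$$q=\frac{1}{b_z}\begin{bmatrix}b_x\\b_y\end{bmatrix}
=\begin{bmatrix}\cos\psi&-\sin\psi\\ \sin\psi&\cos\psi\end{bmatrix}
\begin{bmatrix}\tan\theta\\-\tan\phi/\cos\theta\end{bmatrix}.$$

Since $b_z=(1+|q|^2)^{-1/2}$, a bound on $q$ keeps $|\phi|$ and $|\theta|$ away from $\pi/2$. The map $(\phi,\theta,\psi)\mapsto(q,\psi)$ is a diffeomorphism of $(-\frac\pi2,\frac\pi2)^2\times\mathbb R$ onto $\mathbb R^3$. Therefore

$$\frac{d}{dt}\begin{bmatrix}q\\ \psi\end{bmatrix}=Q\,\omega,\qquad Q=\frac{\partial(q,\psi)}{\partial(\phi,\theta,\psi)}\,R_T(\phi,\theta,\psi), \tag{13}$$

where $Q$ is known, smooth, invertible and $2\pi$-periodic in $\psi$.

### B. Control Design

All gains $k_\bullet$ are arbitrary positive constants. The auxiliary performance functions $\rho_v,\rho_q,\rho_\omega$ are any functions (1) whose initial values exceed the norms of the corresponding initial errors.

**Protocol I (full-pose tracking).**

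*1) Position errors.* Set

$$\xi_{p_i}=e_{p_i}/\rho_{p_i},\qquad v_{i,r}=-k_p\mathrm T(\xi_{p_i}),\qquad i\in\{x,y,z\}. \tag{14}$$

*2) Velocity error.* Define

$$\xi_v=\frac{v-v_r}{\rho_v},\qquad r=\frac1{1-|\xi_v|^2},\qquad \kappa=\exp(r),\qquad u=\Pi(-b^T\xi_v).$$

The gain $\kappa$ sets both the thrust and the rate of a phase variable $\sigma$:

$$F_z=F_0+k_v\kappa u,\qquad \dot\sigma=k_\sigma\kappa,\quad\sigma(0)=0. \tag{15}$$

*3) Angular errors.* Let $\delta=\min\{\rho_{\phi,\infty}-A,\ \rho_{\theta,\infty}-B,\ \rho_{\psi,\infty},\ \mu/12\}$ and $\zeta=\exp(-\sigma)$. For $j\in\{\phi,\theta,\psi\}$ define

$$h_j=(1-\zeta)\delta+\zeta\rho_j,\qquad \xi_j=\frac{e_j-(1-\zeta)c_j(\sigma)}{h_j}. \tag{16}$$

These inner funnels start as the prescribed ones and contract around the loop $c$ as the phase advances. We have $\delta\le h_j\le\pi$ and $|c_j|+\delta\le\rho_j\le\pi$. Hence $|\xi_j|<1$ implies

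$$|e_j|<\rho_j,\qquad |e_j-c_j(\sigma)|\le\delta+2\pi\zeta. \tag{17}$$

The angular velocity reference is

$$\omega_r=-k_\eta R_rR_T(e_\eta)^{-1}\big[\mathrm T(\xi_\phi),\ \mathrm T(\xi_\theta),\ \mathrm T(\xi_\psi)\big]^T. \tag{18}$$

*4) Angular velocity error.* The torque is

$$\xi_\omega=(\omega-\omega_r)/\rho_\omega,\qquad \tau=-k_\omega\mathrm T(\xi_\omega). \tag{19}$$

The only controller state is $\sigma$. It enters only through the bounded signals $\cos\sigma$, $\sin\sigma$ and $\zeta$.

**Protocol II (upright tracking).** Assume (11), and take $z,d,a_1$ from Lemma 3.

*1) Altitude error.* Let $\ell=\sqrt{a_1/(3d)}$ and $v_0=\dot z(0)-\dot e_0>0$. Define

$$y=e_{p_z}-z,\qquad s=\dot y+\ell y,\qquad s_+=\frac{\ell d}{2},\qquad s_-(t)=s_++v_0\exp\Big(-\frac{2v_0t}{d}\Big).$$

Then $y(0)=0$ and $s(0)=-v_0\in(-s_-(0),s_+)$. For $-s_-<s<s_+$ we set

$$f=k_z\,\frac{s_+-s}{s+s_-}>0,\qquad F_z=\frac{f}{b_z}. \tag{20}$$

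The vertical component of the thrust is then exactly $f$, and its horizontal component is $fq$.

*2) Horizontal errors.* Use (14) for $i\in\{x,y\}$, and set

$$\xi_v=(v_{xy}-v_{xy,r})/\rho_v\in\mathbb R^2,\qquad q_r=-k_v\mathrm T(\xi_v). \tag{21}$$

No division by the thrust occurs, and every value of $q_r$ corresponds to an upright attitude.

*3) Angular errors.* Set

$$\xi_q=\frac{q-q_r}{\rho_q},\qquad \xi_\psi=\frac{e_\psi}{\rho_\psi},\qquad \omega_r=-k_\eta Q^{-1}\begin{bmatrix}\mathrm T(\xi_q)\\ \mathrm T(\xi_\psi)\end{bmatrix}. \tag{22}$$

*4) Angular velocity error.* The torque is given by (19).

### C. Stability Analysis

**Theorem 1.** *Fix any references, funnels and initial state for full-pose tracking as in Section III.*

*(a) Protocol I in the reversible mode achieves full-pose tracking for every admissible plant.*

*(b) If $\rho_{\phi,\infty}>\pi/2$, then for every $F_0\ge0$, Protocol I in the positive mode achieves full-pose tracking for every admissible plant, with $F_z(t)\ge F_0$ for all $t$.*

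*(c) If $\rho_{\phi,\infty}\le\pi/2$, there is an admissible plant, with $\gamma=0$, for which no input with $F_z\ge0$ achieves full-pose tracking.*

*(d) There is a plant satisfying (6) with $\gamma=1$ for which no input keeps $v$ bounded on $[0,\infty)$.*

**Remark 1.** In part (a), take $R_r=R_z(\psi_r)$ and $\rho_\phi\equiv\rho_\theta\equiv\bar\pi$, where $\bar\pi<\pi/2$ exceeds $|\phi(0)|$ and $|\theta(0)|$. For admissible plants this yields the conclusion of [1, Theorem 1] without any of its four hypotheses, and it enforces the tilt bound assumed there. Part (b) keeps the same position and yaw funnels with positive thrust. Parts (c) and (d) apply to all inputs, including those computed with full knowledge of the plant and of the future.

*Proof.* We prove (a) and (b) together in five steps. Consider the open set of $(\chi,\sigma,t)$ on which $e_\eta$ is defined and every normalized error has norm less than one. It contains the initial point. Take a maximal solution in this set, defined on $[0,\tau_{\max})$. By (14) and (17), it satisfies (7). Below, $C$ denotes constants that may depend on the plant, the design and the initial state, but not on $t$, on $\tau_{\max}$, or on the integer $N$ of Step 3.

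*Step 1: position.* We have

$$\rho_{p_i}\dot\xi_{p_i}=-k_p\mathrm T(\xi_{p_i})+\rho_v\xi_{v,i}-\dot p_{i,r}-\dot\rho_{p_i}\xi_{p_i},$$

and the last three terms are bounded. By Lemma 1, $\mathrm T(\xi_{p_i})$ is bounded, and then so is $\dot\xi_{p_i}$. Hence $v_r$, $\dot v_r$ and $v=v_r+\rho_v\xi_v$ are bounded.

*Step 2: the angular speed is at most linear in the gain.* Let $\kappa^*(t)=\max_{[0,t]}\kappa\geq1$. By (5), (18) and $\omega=\omega_r+\rho_\omega\xi_\omega$,

$$h_j\dot\xi_j=-k_\eta\mathrm T(\xi_j)+\big[R_TR_r^T(\rho_\omega\xi_\omega-\omega_0)\big]_j-\frac{d}{dt}\big[(1-\zeta)c_j\big]-\dot h_j\xi_j. \tag{23}$$

The matrices $R_T$ and $R_T^{-1}$ are bounded because $|e_\theta|<\rho_{\theta,0}<\pi/2$. The last three terms of (23) are therefore bounded by $C(1+\dot\sigma)\le C\kappa$. Lemma 1 on $[0,t]$ gives

$$|\mathrm T(\xi_j(t))|\le C\kappa^*(t),\qquad\text{and hence}\qquad|\omega(t)|\le C\kappa^*(t). \tag{24}$$

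By (6) and Step 1, $|F_d|\le C(\kappa^*)^\gamma$.

Since $\dot\sigma>0$, we may use $\sigma$ as the independent variable. From (3) and (15),

$$\frac{d\xi_v}{d\sigma}=\beta ub+w,\qquad \beta=\frac{k_v}{k_\sigma m\rho_v},\qquad |w|\le C\,\frac{(\kappa^*)^\gamma}{\kappa}, \tag{25}$$

where

$$w=\frac{(F_0b+F_d)/m-g\mathbf i_3-\dot v_r-\dot\rho_v\xi_v}{k_\sigma\kappa\rho_v}.$$

The coefficient $\beta$ lies between two positive constants $\beta_1\le\beta_2$. In both modes $u\,b^T\xi_v=-u^2$, so

$$\frac12\frac{d|\xi_v|^2}{d\sigma}\le-\beta_1u^2+|w|. \tag{26}$$

*Step 3: an unbounded gain forces a period with little dissipation.* Suppose that $r$ is unbounded on $[0,\tau_{\max})$. For an integer $N>r(0)$, let $t_2$ be the first time at which $r=N+1$, and let $t_1$ be the last time before $t_2$ at which $r=N$. Write $\sigma_k=\sigma(t_k)$. On $[t_1,t_2]$ we have $\exp(N)\le\kappa\le\kappa^*\le\exp(N+1)$, so

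$$|w|\le\epsilon_N:=C\exp(-(1-\gamma)N).$$

Over this interval, $|\xi_v|^2=1-1/r$ increases by $1/(N(N+1))$. Thus (26) gives

$$\sigma_2-\sigma_1\ge\frac1{2N(N+1)\epsilon_N}\longrightarrow\infty\qquad(N\to\infty).$$

For large $N$, the period $J=[\sigma_2-2\pi,\sigma_2]$ is therefore contained in $[\sigma_1,\sigma_2]$, and $\min J\to\infty$. By the choice of $t_2$, the value of $|\xi_v|$ at the right end of $J$ is at least its value at the left end. Integrating (26) over $J$ yields

$$\int_Ju^2\,d\sigma\le\frac{2\pi\epsilon_N}{\beta_1}\longrightarrow0. \tag{27}$$

*Step 4: the attitude loop contradicts (27).* Let $o(1)$ denote terms that tend to zero as $N\to\infty$, uniformly on $J$. By (25), (27) and the Cauchy–Schwarz inequality, $\xi_v$ varies by $o(1)$ on $J$. The period $J$ lasts at most $2\pi\exp(-N)/k_\sigma$ units of time, so $R_r$ also varies by $o(1)$.

Put $x=-R_r(t_2)^T\xi_v(t_2)$. Then $|x|<1$, $|x|\to1$, and $-b^T\xi_v=x^Tn(e_\eta)+o(1)$ on $J$. By (17) and $\min J\to\infty$,

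$$|n(e_\eta)-n(c(\sigma))|\le3\delta+o(1)\le\mu/4+o(1).$$

Since $\Pi$ is 1-Lipschitz, it follows that

$$|u|\ge|\Pi(x^Tn(c(\sigma)))|-\mu/4-o(1)\quad\text{on }J.$$

By Lemma 2, there is $\sigma_0\in J$ with $|\Pi(x^Tn(c(\sigma_0)))|\ge\mu|x|$. The map $\sigma\mapsto n(c(\sigma))$ has Lipschitz constant at most $A+B<2\pi$. On a subinterval of $J$ of length $\mu/(8\pi)$ with endpoint $\sigma_0$, we therefore have

$$|u|\ge\mu|x|-\mu/4-\mu/4-o(1)\ge\mu/4$$

for large $N$. Hence $\int_Ju^2\,d\sigma\ge\mu^3/(128\pi)$, which contradicts (27). We conclude that $r$ is bounded, and so are $\kappa$, $\dot\sigma$ and $F_z$.

*Step 5: torque and continuation.* By (24), $\mathrm T(\xi_j)$, $\omega_r$ and $\omega$ are bounded. By (5) and (23), so are $\dot e_\eta$ and $\dot\xi_j$. Differentiating (18) shows that $\dot\omega_r$ is bounded. In

$$\rho_\omega\dot\xi_\omega=-k_\omega I^{-1}\mathrm T(\xi_\omega)+I^{-1}(\tau_d-\omega\times I\omega)-\dot\omega_r-\dot\rho_\omega\xi_\omega, \tag{28}$$

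all terms on the right except the first are bounded, by (6). The matrix $I^{-1}$ is uniformly positive definite because $SO(3)$ is compact. Lemma 1 then bounds $\mathrm T(\xi_\omega)$, and hence $\tau$.

All normalized errors thus stay in compact subsets of their unit balls. If $\tau_{\max}$ were finite, $p$ and $\sigma$ would be bounded too, and the solution would stay in a compact subset of the domain. So $\tau_{\max}=\infty$. In the positive mode $u\ge0$, so $F_z\ge F_0$. This proves (a) and (b).

*Part (c).* Let $b_r=R_r\mathbf i_3$. Take any $m$ and $I$, $\tau_d=0$, and

$$F_d=m\,(g\mathbf i_3+b_r+\omega_0\times v).$$

This plant is admissible with $\gamma=0$. Since $(\omega_0\times b_r)^Tv+b_r^T(\omega_0\times v)=0$,

$$\frac{d}{dt}(b_r^Tv)=1+\frac{F_z}{m}\cos e_\phi\cos e_\theta.$$

Suppose that full-pose tracking is achieved with $F_z\ge0$. From (7b) and $\rho_{\phi,\infty}\le\pi/2$ we get $\liminf_{t\to\infty}\cos e_\phi\cos e_\theta\ge0$. As $F_z$ is bounded, the right-hand side eventually exceeds $1/2$. Then $v$ is unbounded, a contradiction.

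*Part (d).* Let $b_1=R\,\mathbf i_1$, and take $\tau_d=0$ and

$$F_d=m\,(g\mathbf i_3+b_1+\omega\times v).$$

Then $|F_d|\le m(g+1+|v|)(1+|\omega|)$. Since $b_1^Tb=0$, the same computation gives $\frac{d}{dt}(b_1^Tv)=1$ for every input. ∎

**Remark 2.** Protocol I makes the attitude oscillate permanently. The amplitude can be arbitrarily small in the reversible mode. In the positive mode the roll error passes $\pi/2$, as part (c) requires for some plants. The input bounds depend on the plant and may be large. As in [1], $F_z$ and $\tau$ are independent inputs, so $F_z\ge F_0$ constrains the collective thrust and not the individual rotors.

The next theorem shows that when upright flight is possible throughout $\mathcal P_a$, no imposed oscillation is needed.

**Theorem 2.** *Fix $a\in\mathbb R$ and any references, funnels and initial state for upright tracking as in Section III. The following are equivalent.*

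*(i) A single feedback law achieves upright tracking for every plant in $\mathcal P_a$.*

*(ii) For each plant in $\mathcal P_a$, some input achieves upright tracking.*

*(iii) Condition (11) holds.*

*In that case Protocol II is such a feedback law, and it gives $\inf_{t\ge0}F_z(t)>0$.*

**Remark 3.** Condition (11) involves only $a$, the altitude funnel, and the initial altitude error and its rate. The horizontal and yaw tasks play no role in it. The margin $a$ is the only plant information that Protocol II uses. The equivalence of (i) and (ii) shows that knowing the plant exactly would not weaken the condition.

*Proof.* Clearly (i) implies (ii).

*(ii) implies (iii).* Take any $m$ and $I$, $\tau_d=0$, and $F_d=m(\ddot p_r+(g-a)\mathbf i_3+\mathbf i_1)$. This plant belongs to $\mathcal P_a$. Consider an input that achieves upright tracking, and put $f=F_zb_z\ge0$. Then $\dot e_p$ and $q=(q_1,q_2)$ are bounded, and

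$$\ddot e_{p_z}=f/m-a,\qquad \ddot e_{p_x}=fq_1/m+1.$$

If $a\le0$, the first equation gives $\int_0^\infty f\,dt<\infty$. The second then makes $\dot e_{p_x}$ unbounded. Hence $a>0$.

The function $W=e_{p_z}+at^2/2$ is convex, and $W(0)=e_0$. For $0<t\le t_*$ we thus have

$$\dot e_0\le\frac{W(t)-e_0}{t}\le\frac{W(t_*)-e_0}{t_*}<\frac{\rho(t_*)+at_*^2/2-e_0}{t_*}=\nu.$$

This gives $\dot e_0<\nu$ and $P(t)>e_{p_z}(t)>-\rho(t)$. Also $P(0)=e_0>-\rho(0)$, so (11) holds.

*(iii) implies (i).* Apply Protocol II to a plant in $\mathcal P_a$. Take a maximal solution, defined on $[0,\tau_{\max})$, in the open set where $|\phi|,|\theta|<\pi/2$, $-s_-<s<s_+$, and all normalized errors of the protocol have norm less than one.

*Step 1: position.* Since $y(0)=0$, we have $y(t)=\int_0^t\exp(-\ell(t-t'))\,s(t')\,dt'$. The bounds on $s$ give

$$-d=-\frac{s_+}{\ell}-\int_0^\infty v_0\exp\Big(-\frac{2v_0t'}{d}\Big)dt'<y<\frac{s_+}{\ell}=\frac d2.$$

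By (12), $|e_{p_z}|<\rho$. Moreover, $\dot y=s-\ell y$ is bounded, and $\ell\dot y<3\ell^2d/2=a_1/2$. In particular $v_z$ is bounded.

Step 1 of the proof of Theorem 1 applies to $i\in\{x,y\}$. It bounds $\mathrm T(\xi_{p_i})$, $v_{xy}$ and $\dot v_{xy,r}$. Since $\gamma=0$, the force $F_d$ is bounded.

*Step 2: vertical thrust.* From (3) and (20),

$$\dot s=f/m-(g+\ddot p_{z,r}-F_{d,z}/m)-\ddot z+\ell\dot y.$$

By Step 1, (8) and (12), there is a constant $C_1>0$ such that

$$f/m-C_1\le\dot s\le f/m-a_1/2.$$

Differentiating (20) gives

$$\dot f=k_z\,\frac{-(s_++s_-)\dot s+(s_+-s)|\dot s_-|}{(s+s_-)^2}.$$

Here $0<s_+-s<s_++s_-$ and $|\dot s_-|\le2v_0^2/d$. Thus $\dot f>0$ whenever $\dot s<0$, and $\dot f<0$ whenever $\dot s>2v_0^2/d$. Consequently

$$\min\{f(0),\,ma_1/2\}\le f\le\max\{f(0),\,m(C_1+2v_0^2/d)\}. \tag{29}$$

The margin (8) is used only for the lower bound. The identities

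$$s_+-s=\frac{(s_++s_-)f}{f+k_z},\qquad s+s_-=\frac{(s_++s_-)k_z}{f+k_z}$$

show that $s$ stays uniformly away from both of its limits.

*Step 3: horizontal velocity and tilt.* With $q=q_r+\rho_q\xi_q$, we obtain

$$\rho_v\dot\xi_v=-\frac{k_vf}{m}\mathrm T(\xi_v)+\frac{f\rho_q\xi_q+F_{d,xy}}{m}-\dot v_{xy,r}-\dot\rho_v\xi_v.$$

By (29) and Lemma 1, $\mathrm T(\xi_v)$ is bounded. Hence $q_r$, $q$, $\dot\xi_v$ and $\dot q_r$ are bounded. It follows that $|\phi|,|\theta|\le\bar\pi$ for some $\bar\pi<\pi/2$. It also follows that $F_z=f\sqrt{1+|q|^2}$ lies between two positive constants.

*Step 4: attitude, torque and continuation.* The matrices $Q$, $Q^{-1}$ and their partial derivatives are now bounded along the solution. By (13) and (22),

$$\begin{bmatrix}\rho_q\dot\xi_q\\ \rho_\psi\dot\xi_\psi\end{bmatrix}
=-k_\eta\begin{bmatrix}\mathrm T(\xi_q)\\ \mathrm T(\xi_\psi)\end{bmatrix}+\rho_\omega Q\xi_\omega-\begin{bmatrix}\dot q_r+\dot\rho_q\xi_q\\ \dot\psi_r+\dot\rho_\psi\xi_\psi\end{bmatrix}.$$

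Lemma 1, applied to each block, bounds $\mathrm T(\xi_q)$ and $\mathrm T(\xi_\psi)$. Therefore $\omega_r$, $\omega$, $\dot\xi_q$, $\dot\xi_\psi$ and $\dot\omega_r$ are bounded. Applying Lemma 1 to (28) bounds $\mathrm T(\xi_\omega)$ and $\tau$. If $\tau_{\max}$ were finite, the solution would stay in a compact subset of the domain. Hence $\tau_{\max}=\infty$. ∎

The two protocols can be combined, so that Protocol I serves only as a fallback.

**Corollary 1.** *In the setting of Theorem 2, assume (11), and fix $m_0>0$ and $\bar\phi\in(\pi/2,\pi]$. There is a controller with at most one switch that has the following properties.*

- *For every admissible plant with $\gamma=0$, it ensures (7a), $|\phi|<\bar\phi$ and $\inf F_z>0$ on $[0,\infty)$, with $v,\omega,F_z,\tau$ bounded.*
- *For every plant in $\mathcal P_a$ with $m\ge m_0$, it never switches and achieves upright tracking.*

*Proof.* Run Protocol II until the first time $t_s$ at which $f=\frac12\min\{f(0),m_0a_1/2\}$. By (29), this never happens for a plant in $\mathcal P_a$ with $m\ge m_0$.

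For any admissible plant with $\gamma=0$, the threshold replaces the lower bound in (29) until the switch. The rest of the preceding proof is unchanged. So either no switch occurs and upright tracking is achieved, or the solution reaches $t_s$ with (7a) satisfied and $|\phi|,|\theta|<\pi/2$.

In the latter case, start Protocol I at $t_s$ in the positive mode, with $F_0>0$, $\rho_\phi\equiv\bar\phi$, and a constant $\rho_\theta\in(|\theta(t_s)|,\pi/2)$. Time shifts preserve the form (1), so Theorem 1(b) applies. ∎

## V. EXAMPLES

The following examples are analytical and use SI units. The first two take the references and the altitude funnel $\rho(t)=11.8\exp(-0.4t)+0.2$ from the simulations in [1]. In both, the vehicle starts from rest and $a=1$. Since $P$ is concave, $P\ge\min\{e_0,\rho(t_*)\}$ on $[0,t_*]$.

*1) Ascent.* Here $p_{z,r}=1+t/5$, $e_0=-1$ and $\dot e_0=-0.2<0<\nu$. Tangency at $t_*$ and convexity of $\rho$ give

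$$t_*^2/2=\rho(t_*)-t_*\dot\rho(t_*)-e_0\le\rho(0)-e_0=13.$$

Hence $t_*<5.1$, and $-\rho<-1.7<-1\le P$ on $[0,t_*]$. So (11) holds. Protocol II achieves upright tracking for every admissible plant with $\gamma=0$ and $F_{d,z}\le m(g-1)$.

*2) Landing.* Here $p_{z,r}=5/(1+\exp(t-5))$, so $|\ddot p_{z,r}|<0.5$. Starting at height $5$ gives $e_0,\dot e_0\in(0,0.04)$. Then $P>0$ on $[0,t_*]$, and $\nu\ge\sqrt{2(0.2-e_0)}>0.5>\dot e_0$. Again (11) holds, and the guarantee covers every admissible plant with $\gamma=0$ and $F_{d,z}\le m(g-1.5)$.

*3) Repeated dives.* The roll threshold matters even without disturbances. Let $F_d=0$, $R_r=R_z(\psi_r)$ and $p_{z,r}=L\sin t$, with $L>2\rho(0)+g\pi^2/8$. Suppose that full-pose tracking is achieved with $F_z\ge0$ and $\rho_{\phi,\infty}\le\pi/2$. Then $\ddot p_z\ge-g-o(1)$ as $t\to\infty$. At the times $t_k=\pi/2+2\pi k$ this gives

$$e_{p_z}(t_k+\tfrac\pi2)-2e_{p_z}(t_k)+e_{p_z}(t_k-\tfrac\pi2)\ge2L-g\pi^2/4-o(1).$$

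For large $k$ the right-hand side exceeds $4\rho(0)$, which contradicts (7a). With any $\rho_{\phi,\infty}>\pi/2$, Theorem 1(b) shows that the same reference is tracked with positive thrust for every $L$.

## VI. CONCLUSION

We gave prescribed performance protocols for a quadrotor whose guarantees need no assumption on the closed-loop trajectory. Under Assumption 1, full-pose tracking is always possible with reversible thrust. With positive thrust, it is possible for all admissible plants exactly when $\rho_{\phi,\infty}>\pi/2$. Upright tracking over the class $\mathcal P_a$ is possible exactly under (11). Limits on individual rotors, actuator saturation and measurement noise are outside the model considered here and are left for future work.
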